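# A Rayleigh-Quotient Proof of the Hessian Sparsification Theorem for Entropic Regularized Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Qiu showed that deleting off-diagonal entries of the Hessian in entropic optimal transport strictly raises its smallest eigenvalue and strictly lowers its largest, provided that a full row and column of the off-diagonal block are kept. This note proves both inequalities together, for any number of deleted entries, from one chain of Rayleigh quotients. The only spectral fact used is the Rayleigh principle. The proof also shows that the proviso is unnecessary: for a positive transport plan, deleting any nonempty symmetric set of nonzero off-diagonal entries preserves positive definiteness and strictly reduces the condition number.

## 1. Introduction

Optimal transport (OT), which goes back to Monge, asks for the cheapest way to rearrange one distribution of mass into another. Given positive probability vectors $a\in\mathbb R^n$, $b\in\mathbb R^m$ and a cost matrix $M$, its discrete form is

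$$\min\{\langle P,M\rangle : P\ge0,\ P\mathbf 1_m=a,\ P^T\mathbf 1_n=b\}.$$

Adding an entropy penalty makes the dual problem smooth, but its Hessian is dense. The sparse-plus-low-rank (SPLR) method of Wang & Qiu (2025) therefore discards most off-diagonal entries. Their main theorem says that this moves both ends of the spectrum strictly inward, as long as one row and one column of the off-diagonal block remain positive.

The proof given here traps each Rayleigh quotient of the sparser matrix between two Rayleigh quotients of the denser one. This yields a chain of four inequalities in which either the inner two or the outer two are strict.

## 2. Background and Related Work

**Notation.** Inequalities and absolute values of vectors and matrices are entrywise. Throughout, $n\ge1$ and $m\ge2$, and vectors in $\mathbb R^{n+m-1}$ are written $z=(x,y)$ with $x\in\mathbb R^n$ and $y\in\mathbb R^{m-1}$.

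The graph of a nonnegative $n\times(m-1)$ matrix $R$ has a vertex for each row and each column, and hence for each coordinate of $z$. Row $i$ is joined to column $j$ when $R_{ij}>0$. Call $R$ *connected* if this graph is connected. A matrix with a positive row and a positive column is connected, since those two vertices are adjacent and every other vertex is adjacent to one of them.

**The Hessian.** For a regularization parameter $\eta>0$ and dual variables $\alpha,\beta$ with $\beta_m=0$, the transport plan has entries $T_{ij}=\exp\{(\alpha_i+\beta_j-M_{ij})/\eta\}>0$. Let $\tilde T$ be $T$ without its last column, and put

$$D=\begin{pmatrix}\operatorname{diag}(T\mathbf 1_m)&0\\0&\operatorname{diag}(\tilde T^T\mathbf 1_n)\end{pmatrix},\qquad H(R)=D+\begin{pmatrix}0&R\\R^T&0\end{pmatrix}.$$

Up to the factor $1/\eta$, the Hessian of the negative dual objective is $H=H(\tilde T)$. A sparsified Hessian is $H_\delta=H(\tilde T_\delta)$, where $\tilde T_\delta$ results from replacing some entries of $\tilde T$ by zero. The diagonal $D$ stays fixed.

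**Sparsification Schemes.** Sparse Newton methods for entropic OT were developed by Tang et al. (2024) and by Tang & Qiu (2024), whose scheme guarantees positive definiteness. The eigenvalue comparison is due to Wang & Qiu (2025). Their Theorem 3.1 treats one deletion, and their Theorem 3.2 compares $H_\delta$ with $H$. These numbers, and all comments on their proof below, refer to their manuscript version. Qiu (2026, Theorem 4.1) restates the published comparison in non-strict form, still retaining the first row and column, and uses it in a GPU solver. Pan et al. (2026) bound the eigenvalues of a different, semi-dual sparsified Hessian.

**Rayleigh Quotients.** The *Rayleigh principle* (Horn & Johnson, 2013, Section 4.2) states that for a real symmetric matrix $A$ and a unit vector $w$,

$$\lambda_{\min}(A)\le w^TAw\le\lambda_{\max}(A),$$

and that equality on either side forces $w$ to be an eigenvector of $A$. It follows at once by expanding $w$ in an orthonormal eigenbasis.

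The devices combined with it below are classical. Taking absolute values in a Rayleigh quotient, and examining a zero coordinate adjacent to a nonzero one, both come from the usual proof of the Perron–Frobenius theorem for symmetric matrices (see Spielman, 2019). Changing signs on one side of a bipartite graph is standard in spectral graph theory (Brouwer & Haemers, 2012). Wang and Qiu use this sign change on the inverse Hessian, through their Lemma A.2.

## 3. The Proposed Proof

### 3.1. Comparing Two Sparsified Hessians

The first theorem allows any number of entries to be reduced or deleted at once. Only the larger block needs to be connected.

**Theorem 3.1.** *Let $R,S\in\mathbb R^{n\times(m-1)}$ satisfy $0\le S\le R$ and $S\ne R$, and suppose that $R$ is connected. Then*

$$\lambda_{\min}(H(R))<\lambda_{\min}(H(S))\le\lambda_{\max}(H(S))<\lambda_{\max}(H(R)).$$

*Proof.* Let $z=(x,y)$ be any unit vector, and define the unit vectors $w_\pm=(|x|,\pm|y|)$. Since $D$ is diagonal,

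$$z^TH(S)z=z^TDz+2x^TSy,\qquad w_\pm^TH(R)w_\pm=z^TDz\pm2|x|^TR|y|.$$

As $|x^TSy|\le|x|^TS|y|\le|x|^TR|y|$, the Rayleigh principle gives

$$\lambda_{\min}(H(R))\ \le\ w_-^TH(R)w_-\ \le\ z^TH(S)z\ \le\ w_+^TH(R)w_+\ \le\ \lambda_{\max}(H(R)).\tag{1}$$

*If $z$ has no zero coordinate,* then $|x|^TS|y|<|x|^TR|y|$, because $R-S$ is nonnegative and nonzero. So the two inner inequalities of (1) are strict.

*If $z$ has a zero coordinate,* then connectedness gives adjacent vertices $p,q$ with $z_p=0\ne z_q$. Coordinate $p$ of $w_\pm$ is zero. Coordinate $p$ of $H(R)w_\pm$ equals $\pm\sum_jR_{ij}|y_j|$ if $p$ is row $i$, and $\sum_iR_{ij}|x_i|$ if $p$ is column $j$. It is nonzero, since all summands are nonnegative and the one from $q$ is positive. Thus neither $w_+$ nor $w_-$ is an eigenvector of $H(R)$, and the two outer inequalities of (1) are strict.

In both cases $\lambda_{\min}(H(R))<z^TH(S)z<\lambda_{\max}(H(R))$. Now let $z$ range over the unit eigenvectors of $H(S)$. □

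Wang and Qiu's Theorem 3.1 is the special case in which $R=\tilde T_{\delta_1}$ has a positive row and a positive column, and $S=\tilde T_{\delta_2}$ results from deleting one positive entry. That entry may lie in the positive row or column.

### 3.2. Sparsifying the Full Hessian

The block $\tilde T$ is positive, so comparison with the full Hessian needs no condition on which entries survive.

**Theorem 3.2.** *Let $T>0$, and obtain $\tilde T_\delta$ by replacing any nonempty set of entries of $\tilde T$ by zero. Then*

$$0<\lambda_{\min}(H)<\lambda_{\min}(H_\delta)\le\lambda_{\max}(H_\delta)<\lambda_{\max}(H).$$

*In particular, $H_\delta$ is positive definite, and its condition number $\lambda_{\max}/\lambda_{\min}$ is strictly smaller than that of $H$.*

*Proof.* Theorem 3.1 with $R=\tilde T$ and $S=\tilde T_\delta$ gives all but the first inequality. For that one, expand

$$z^THz=\sum_{i=1}^n\sum_{j=1}^{m-1}T_{ij}(x_i+y_j)^2+\sum_{i=1}^nT_{im}x_i^2\ \ge 0.$$

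If this vanishes, the second sum forces $x=0$, and the first then forces $y=0$. □

This contains Wang and Qiu's Theorem 3.2 and its consequences for definiteness and conditioning. The requirement that some entry be deleted is implicit in their statement, since otherwise $H_\delta=H$.

**Remark.** When two sparsified Hessians are compared, the connectedness hypothesis cannot simply be omitted. Take $T$ to be the $2\times3$ matrix of ones, $R=I_2$ and $S=\operatorname{diag}(1,0)$. Then $H(R)$ and $H(S)$ both have extreme eigenvalues $(5\pm\sqrt5)/2$. The non-strict comparison still holds, because (1) does not use connectedness.

### 3.3. Comparison with Other Proofs

Wang and Qiu delete one entry along a line segment of matrices, differentiate each extreme eigenvalue, apply the mean value theorem, and induct on the deleted entries. For the largest eigenvalue, they determine the sign of the derivative from the positivity of a fourth matrix power and the Perron–Frobenius theorem. For the smallest, they use positive definiteness, block inversion, inverse positivity of M-matrices, and Perron–Frobenius again. The proof of Theorem 3.1 above needs none of these steps.

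A second proof can be assembled from textbook results. The spectral radius satisfies $\rho(B)<\rho(A)$ whenever $0\le B\le A$, $B\ne A$ and $A$ is irreducible (Brouwer & Haemers, 2012, Section 2.2). One applies this first to $H(\cdot)$ and then to $cI-QH(\cdot)Q$, where $Q=\operatorname{diag}(I_n,-I_{m-1})$ and $c$ is large. That route leaves the strict inequality, which is the whole difficulty, inside the cited theorem. Written out, it requires a nonnegative extremal eigenvector, a proof that this vector is positive, a strict comparison, and the reduction of the lower end of the spectrum to the upper end.

The proof in Section 3.1 shares the classical devices of that route, but applies them directly to an arbitrary vector. It needs no positive eigenvector, shift or separate treatment of the lower end, and it proves strictness in place.

## 4. Conclusion

The sparsification theorem behind the SPLR method follows from the chain (1) and a check of whether the test vector has a zero coordinate. For a positive transport plan and an unchanged diagonal, positive definiteness and the strict improvement in conditioning hold for every scheme that deletes at least one entry of $\tilde T$. Keeping a full row and column is not needed for either property.

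## References

Brouwer, A. E. and Haemers, W. H. *Spectra of Graphs*. Springer, 2012.

Horn, R. A. and Johnson, C. R. *Matrix Analysis*, 2nd edition. Cambridge University Press, 2013.

Pan, J., Li, J., Dai, S., and Yan, M. Inexact Bregman sparse Newton method for efficient optimal transport. arXiv:2603.07156, 2026.

Qiu, Y. cuRegOT: A GPU-accelerated solver for entropic-regularized optimal transport. arXiv:2605.08793, 2026.

Spielman, D. A. *Spectral and Algebraic Graph Theory*. Book draft, Yale University, 2019.

Tang, X., Shavlovsky, M., Rahmanian, H., Tardini, E., Thekumparampil, K. K., Xiao, T., and Ying, L. Accelerating Sinkhorn algorithm with sparse Newton iterations. In *International Conference on Learning Representations*, 2024.

Tang, Z. and Qiu, Y. Safe and sparse Newton method for entropic-regularized optimal transport. In *Advances in Neural Information Processing Systems*, volume 37, 2024.

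Wang, C. and Qiu, Y. The sparse-plus-low-rank quasi-Newton method for entropic-regularized optimal transport. Manuscript; published version in *Proceedings of the 42nd International Conference on Machine Learning*, PMLR 267:64202–64221, 2025.
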